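\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\D}{\mathfrak D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\ls}{\lesssim}
\newcommand{\one}{\mathbf 1}
\newcommand{\toD}{\stackrel{\mathcal L}{\to}}

\begin{document}

\title{\bf\large Kurtosis Tests for Multivariate Normality with\\ High-Dimensional Monotone Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yamada, Romer, and Richards proved that their kurtosis statistic for two-step monotone incomplete data is asymptotically normal in fixed dimension. We prove a Berry--Esseen theorem for the statistic, under normality and under a broad class of alternatives, for any fixed number of steps. The bound is uniform in the weights, in the proportions of missing data, and in the dimension $d$ up to $(1-\epsilon)n$, where $n$ is the number of complete observations. We also show that the fixed-dimensional variance remains valid for $d=o(n)$ and the fixed-dimensional mean for $d=o(n^{1/2})$, that both ranges are sharp, and that an explicit null calibration is valid throughout.
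\end{abstract}

\section{Introduction}

Dropout in longitudinal and clinical studies leaves the data in a monotone pattern, and the number of variables in such studies is often an appreciable fraction of the number of subjects. The explicit likelihood methods for these data, which go back to Anderson (1957), rest on multivariate normality. It is therefore useful to have a test of normality whose distribution is understood when the dimension is large.

Let $Z_1,\dots,Z_N$ be independent copies of a random vector $Z\in\mathbb R^d$. Fix $0=p_0<p_1<\dots<p_k=d$ and $N=n_1>\dots>n_k=n$, and let $Z^{(l)}$ consist of the first $p_l$ coordinates of $Z$. We observe the $k$-step monotone sample
\begin{equation}\label{data}
Z^{(k)}_1,\dots,Z^{(k)}_{n_k};\quad Z^{(k-1)}_{n_k+1},\dots,Z^{(k-1)}_{n_{k-1}};\quad\dots;\quad Z^{(1)}_{n_2+1},\dots,Z^{(1)}_{n_1}.
\end{equation}
Thus the data are missing completely at random, and the pattern is regarded as fixed.

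For $k=2$, Yamada, Romer, and Richards (2015, Theorem 4.1), hereafter YRR, extended the kurtosis statistic of Mardia (1970, 1974) and the non-null limit theorem of Henze (1994). They assume that $d$ is fixed, $E|Z|^8<\infty$, and $n/N\to\delta\in(0,1)$. Kurita and Seo (2022, 2023) introduced related statistics for two and three steps and approximated their null moments. For complete data, Nakagawa, Hashiguchi, and Ono (2026) obtained further exact null moments, while Yamada and Himeno (2012) and Koizumi, Sumikawa, and Pavlenko (2014) treated large dimensions by changing the statistic. We know of no non-null limit theorem for Mardia's statistic itself with $d$ proportional to $n$, even for complete data.

In this paper we prove such a theorem, with a rate, for the sample (\ref{data}). The expansion of $\widehat\Sigma^{-1}$ about the identity used by Henze and by YRR is unavailable when $d$ is comparable to $n$. We instead write the statistic in terms of leverages and study the effect of deleting two observations. The resulting second difference is a kernel in those two observations, and its operator norm is small enough to force normality.

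The paper is arranged as follows. Section \ref{s2} gives the notation and the conditions on the population. Section \ref{s3} defines the statistic and decomposes it. Section \ref{s4} states the Berry--Esseen theorem, an extension of the theorem of YRR under their own moment condition, and the null calibration. Appendix \ref{aA} treats the leverages, Appendix \ref{aB} the differences of the statistic, and Appendix \ref{aC} the proofs of the main results.

\section{Notation and preliminaries}\label{s2}

Put $q_l=p_l-p_{l-1}$ and $n_{k+1}=0$. The $l$th \emph{group} is $J_l=\{n_{l+1}+1,\dots,n_l\}$; its size is $N_l$, and $N_*=\min_lN_l$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_\rho$ for the Euclidean, operator, Frobenius, and $L^\rho$ norms.

The normal-theory maximum likelihood estimators $\widehat\mu$ and $\widehat\Sigma$ are determined by $k$ least squares regressions (Anderson, 1957). In the $j$th, coordinates $p_{j-1}+1,\dots,p_j$ are regressed on a constant and the preceding coordinates, using rows $1,\dots,n_j$, and the residual covariance matrix has divisor $n_j$. We denote by $\widehat\mu^{(l)}$ and $\widehat\Sigma^{(l)}$ the parts of the estimators belonging to $Z^{(l)}$.

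By Proposition \ref{inv} below, we may and do assume that $EZ=0$ and $\Cov(Z)=I_d$. We use the following conditions, in which $4\le r\le8$ and $\epsilon,K,\kappa>0$.
\begin{itemize}
\item[(D)] $d\le(1-\epsilon)n$.
\item[(M$_r$)] $\|Z'BZ-\tr B\|_r\le K\|B\|_F$ for every $d\times d$ matrix $B$.
\item[(V)] For $j\in\{2,4\}$ and every polynomial $\pi$ of degree at most $j$, $\Var\pi(Z)\ge\kappa\|\nabla^j\pi\|_F^2$, where $\nabla^j\pi$ is the constant tensor of $j$th derivatives.
\end{itemize}
The positive constants $c,C$, and those implied by $\ls$, depend only on $k,\epsilon,r,K$, and on $\kappa$ where (V) is assumed. These parameters are held fixed in all limits. Everything else, including the population, may vary.

\begin{remark}\label{examples}
In fixed dimension, (M$_r$) says that $E|Z|^{2r}<\infty$, and (V) then holds if $Z$ has a density. Both conditions hold with constants free of $d$ in the model $Z=\Gamma X$, where $\Gamma\Gamma'=I_d$, the $X_i$ are independent and standardized, $E|X_i|^{2r}\le K_0$, and $(EX_i^{\alpha+\beta})_{0\le\alpha,\beta\le4}\succeq\kappa_0I$. Indeed, (M$_r$) is the inequality of Whittle (1960). For (V), expand $\pi(\Gamma X)$ in products of monic orthogonal polynomials, as in Glazer and Mikulincer (2022). The coefficients of degree $j$ are those of the corresponding monomials, each product has squared norm at least $\kappa_0^4$, and composition with $\Gamma$ preserves $\|\nabla^j\pi\|_F$. Both conditions also pass to mixtures, so the class is not confined to linear models.
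\end{remark}

Let $E_i$ denote integration over $Z_i$ alone, and put $\D_i=\mathrm{Id}-E_i$. For a function $W$ of the sample and $\rho\ge2$, Burkholder's inequality gives
\begin{equation}\label{burk}
\|W-EW\|_\rho^2\le C_\rho\sum_i\|\D_iW\|_\rho^2,\qquad
\|W-E(W|Z_t)\|_\rho^2\le C_\rho\sum_{i\ne t}\|\D_iW\|_\rho^2 .
\end{equation}

\section{Testing kurtosis with $k$-step monotone data}\label{s3}

\subsection{The kurtosis statistic}

For arbitrary weights $c_1,\dots,c_k>0$, define
\[
b_{2,d}=\frac TN,\qquad T=\sum_{l=1}^kc_l\sum_{t\in J_l}D_t^2,\qquad
D_t=(Z_t^{(l)}-\widehat\mu^{(l)})'(\widehat\Sigma^{(l)})^{-1}(Z_t^{(l)}-\widehat\mu^{(l)})\quad(t\in J_l).
\]
For $k=1$ this is Mardia's statistic. For $k=2$ it is the statistic $b_{2,p,q}$ of YRR, with $q_1=q$, $q_2=p$, and the two weights numbered in the opposite order.

\subsection{Invariance and a decomposition}

Let $P(n',p)$ be the orthogonal projection of $\mathbb R^{n'}$ onto the span of $\one$ and the first $p$ data columns, restricted to rows $1,\dots,n'$. A \emph{panel} $a=(n_a,p_a)$ is one of the pairs $(n_j,p_j)$, with sign $e_a=1$, or $(n_j,p_{j-1})$, with sign $e_a=-1$. It \emph{contains} the rows $t\le n_a$. For those rows put
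\[
g_t^a=n_aP(n_a,p_a)_{tt}-m_a,\qquad m_a=p_a+1 .
\]

\begin{proposition}\label{inv}
For $s,t\in J_l$,
\begin{equation}\label{Kst}
(Z_s^{(l)}-\widehat\mu^{(l)})'(\widehat\Sigma^{(l)})^{-1}(Z_t^{(l)}-\widehat\mu^{(l)})=\sum_{a:\,n_a\ge n_l}e_an_aP(n_a,p_a)_{st}.
\end{equation}
Hence $G_t:=D_t-p_l=\sum_{a:\,n_a\ge t}e_ag_t^a$, and $b_{2,d}$ is invariant under nonsingular block lower triangular affine maps.
\end{proposition}

\begin{proof}
By the partitioned inverse formula, the left side is $\sum_{j\le l}n_j\{U_j(U_j'U_j)^{-1}U_j'\}_{st}$, where $U_j$ is the residual matrix of the $j$th regression. The matrix in braces is $P(n_j,p_j)-P(n_j,p_{j-1})$. The stated maps do not change these projections.
\end{proof}

The invariance for $k=2$ is due to YRR. If a regression is singular, which can happen for discrete populations, we define $D_t$ by the right side of (\ref{Kst}).

Put $\omega_t=c_l(p_l+2)$ for $t\in J_l$, and
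\[
\bar\omega_j=\frac1{n_j}\sum_{t\le n_j}\omega_t,\qquad S_j=\sum_{t\le n_j}(\omega_t-\bar\omega_j)^2,
\]
so that $S_1\ge\dots\ge S_k=0$. Writing $\bar\omega_a=\bar\omega_j$ when $n_a=n_j$, we have
\begin{equation}\label{decomp}
T=\sum_lc_lN_lp_l^2+2L_0+2L_1+\sum_lc_lH_l,
\end{equation}
where
\[
L_0=\sum_ae_a\bar\omega_a\sum_{t\le n_a}g_t^a,\qquad
L_1=\sum_ae_a\sum_{t\le n_a}(\omega_t-\bar\omega_a)g_t^a,\qquad
H_l=\sum_{t\in J_l}(G_t^2-4G_t).
\]
The term $L_0$ vanishes when every panel has full rank. For $t\le n_j$, let $G_{jt}$ be $g_t^{(n_j,p_j)}-g_t^{(n_j,p_{j-1})}$ minus its average over $t\le n_j$. Put $v_0=0$ and $v_l=E(\sum_{j\le l}G_{j1})^2$.

\begin{lemma}\label{L1}
For every population, $\displaystyle\Var L_1=\sum_l\frac{n_l}{n_l-1}(v_l-v_{l-1})S_l$.
\end{lemma}

\begin{proof}
We have $L_1=\sum_j\sum_{t\le n_j}\omega_tG_{jt}$ and $EG_{jt}=0$. Let $j\le l$, $t\le n_l$, and $\sigma_{jl}=EG_{j1}G_{l1}$. The first $n_l$ rows are exchangeable and $\sum_tG_{lt}=0$. Therefore $EG_{js}G_{lt}$ equals $\sigma_{jl}$ if $s=t$, equals $-\sigma_{jl}/(n_l-1)$ if $t\ne s\le n_l$, and vanishes if $s>n_l$. The $j$th and $l$th sums thus have covariance $\sigma_{jl}n_lS_l/(n_l-1)$. Finally, $v_l-v_{l-1}=\sigma_{ll}+2\sum_{j<l}\sigma_{jl}$.
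\end{proof}

\section{The null and non-null distributions of $b_{2,d}$}\label{s4}

The natural scale of the statistic is given by
\begin{equation}\label{sigma0}
\sigma_0^2=\frac8N\sum_{l=1}^k\big\{c_l^2N_lp_l(p_l+2)+q_lS_l\big\}.
\end{equation}
For $k=2$ this is the null variance of YRR. For a nonconstant $W\in L^2$, put
\[
d_K(W)=\sup_x\big|P\{W-EW\le x(\Var W)^{1/2}\}-\Phi(x)\big|.
\]
The main result is the following.

\begin{theorem}\label{main}
Assume {\rm(D)} and {\rm(M$_r$)} with $4<r\le8$.

{\rm(i)} We have $N\Var b_{2,d}\le C\sigma_0^2$ and, if $\Var b_{2,d}>0$,
\[
d_K(b_{2,d})\le C\,\frac{\sigma_0^2}{N\Var b_{2,d}}\,N_*^{-(r-4)/8}.
\]

{\rm(ii)} If also {\rm(V)} holds and $N_*\ge C$, then $N\Var b_{2,d}\ge c\sigma_0^2$, and consequently
\[
d_K(b_{2,d})\le CN_*^{-(r-4)/8}.
\]
\end{theorem}

We next determine how far the fixed-dimensional mean and variance can be used. Let $x=(1,Z')'$, and let $x^{(j)}$ be $x$ with the last $d-p_j$ entries set to zero. Define
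\begin{gather*}
\Omega_j=\frac1{n_j}\sum_{l\ge j}c_lN_lE\big(|Z^{(l)}|^2xx'\big),\qquad
\ell_l(Z)=c_l|Z^{(l)}|^4-2\sum_{j\le l}\big(x^{(j)\prime}\Omega_jx^{(j)}-x^{(j-1)\prime}\Omega_jx^{(j-1)}\big),\\
\nu=\frac1N\sum_lc_lN_lE|Z^{(l)}|^4,\qquad \sigma^2=\frac1N\sum_lN_l\Var\ell_l(Z).
\end{gather*}
Also put $Y_l=(|Z^{(l)}|^2-p_l)/\sqrt{p_l}$ and $\lambda=\max_l\|Y_l\min(1,|Y_l|/\sqrt n)\|_4$.

\begin{theorem}\label{classical}
Under {\rm(D)} and {\rm(M$_4$)},
\[
\big|(N\Var b_{2,d})^{1/2}-\sigma\big|\le C\sigma_0\big(\sqrt{d/n}+\lambda\big),\qquad
N^{1/2}|Eb_{2,d}-\nu|\le C\sigma_0\,d/\sqrt n .
\]
Suppose further that $N_*\to\infty$, $d/n\to0$, $\liminf\sigma/\sigma_0>0$, and the $Y_l^4$ are uniformly integrable. Then $N^{1/2}(b_{2,d}-Eb_{2,d})/\sigma\toD N(0,1)$. If $d^2/n\to0$, then $Eb_{2,d}$ may be replaced by $\nu$.
\end{theorem}

Under normality the standardization is explicit in the whole range (D).

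\begin{corollary}\label{null}
Suppose that $Z$ is normal and {\rm(D)} holds. Then
\begin{equation}\label{vl}
Eb_{2,d}=\frac1N\sum_lc_lN_l(p_l^2+v_l),\qquad
v_l=\sum_{j\le l}\frac{2q_j}{n_j+1}\Big\{n_j-1-q_j-2\,\frac{n_j-1}{n_j}\sum_{i<j}\frac{n_iq_i}{n_i-1}\Big\},
\end{equation}
and $d_K(b_{2,d})\le CN_*^{-1/2}$ for $N_*\ge C$. Put
\[
\widetilde\sigma^2=\frac1N\sum_l\Big\{2c_l^2N_l\Big(1+\frac2{p_l}\Big)v_l^2+\frac{4n_l}{n_l-1}(v_l-v_{l-1})S_l\Big\}.
\]
As $N_*\to\infty$, we have $N\Var b_{2,d}/\widetilde\sigma^2\to1$ and $N^{1/2}(b_{2,d}-Eb_{2,d})/\widetilde\sigma\toD N(0,1)$.
\end{corollary}

The three results are proved in Appendix \ref{aC}.

\begin{remark}
For $k=2$, in the notation of YRR, $\ell_2=c_1\|Z\|^4-2Z'\widetilde\Xi Z-4\widetilde\Theta'Z$ and $\ell_1=c_2\|Y\|^4-2Y'\widetilde\Xi_{22}Y-4\widetilde\Theta_2'Y$. So $\nu$ and $\sigma^2$ are their mean and variance. For a fixed population with $E|Z|^8<\infty$, both (M$_4$) and uniform integrability are automatic. Theorem \ref{classical} therefore contains their theorem, in which nondegeneracy of $\sigma$ is implicit.
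\end{remark}

\begin{remark}
Neither range in Theorem \ref{classical} can be enlarged. Take $Z$ normal, $N_*\ge\epsilon N$, and $c_l=1/(p_l+2)$. Then $S_l=0$, $\ell_l=c_l|Z^{(l)}|^4-2|Z^{(l)}|^2$, and $\sigma=\sigma_0\asymp1$. By (\ref{vl}), $2p_l-v_l\asymp p_l^2/n$, so that
\[
N^{1/2}(\nu-Eb_{2,d})\asymp d/\sqrt n,\qquad 1-\widetilde\sigma^2/\sigma^2\asymp d/n .
\]
By Corollary \ref{null}, the conclusion of YRR holds here if and only if $d^2/n\to0$, and their variance is correct if and only if $d/n\to0$. The order $N_*^{-1/2}$ obtained for $r=8$ is also best possible. For $k=d=1$ and normal data, the statistic has an Edgeworth expansion (Bhattacharya and Ghosh, 1978) and its skewness is asymptotic to $(216/n)^{1/2}$.
\end{remark}

\begin{remark}
We do not claim that the exponent is optimal for $r<8$. For non-normal populations with $d\asymp n$ we have no closed form for the mean and variance. When $d\to\infty$, (M$_r$) requires $|Z|^2/d$ to concentrate, which excludes the multivariate $t$ distribution with fixed degrees of freedom.
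\end{remark}

\subsection{Application to the cholesterol data}

Formula (\ref{vl}) is exact, so it is of use in small samples too. The cholesterol data analyzed by YRR have $(q_1,q_2)=(2,1)$, $(n_1,n_2)=(28,19)$, and $(c_1,c_2)=(9/28,19/28)$. They compare the observed value $5.8623$ with $\nu=7.7334$. From (\ref{vl}), $v_1=3.4483$, $v_2=4.7553$, and the null mean is $7.1033$. About a third of the apparent deficit in kurtosis is therefore bias in $\nu$.

\section*{References}
{\parindent=0pt\parskip=3pt\small

Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. {\it J. Amer. Statist. Assoc.}, {\bf 52}, 200--203.

Bhattacharya, R. N., and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. {\it Ann. Statist.}, {\bf 6}, 434--451.

Chafa\"{\i}, D., and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. {\it Probab. Theory Related Fields}, {\bf 170}, 847--889.

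Chatterjee, S. (2008). A new method of normal approximation. {\it Ann. Probab.}, {\bf 36}, 1584--1610.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. {\it Probab. Theory Related Fields}, {\bf 143}, 1--40.

Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). {\sl Normal Approximation by Stein's Method}. Springer, Heidelberg.

Dung, N. T. (2018). Poisson and normal approximations for the measurable functions of independent random variables. arXiv:1807.10925.

Glazer, I., and Mikulincer, D. (2022). Anti-concentration of polynomials: dimension-free covariance bounds and decay of Fourier coefficients. {\it J. Funct. Anal.}, {\bf 283}, 109639.

Halko, N., Martinsson, P. G., and Tropp, J. A. (2011). Finding structure with randomness. {\it SIAM Rev.}, {\bf 53}, 217--288.

Henze, N. (1994). On Mardia's kurtosis test for multivariate normality. {\it Commun. Statist. Theory Methods}, {\bf 23}, 1031--1045.

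Koizumi, K., Sumikawa, T., and Pavlenko, T. (2014). Measures of multivariate skewness and kurtosis in high-dimensional framework. {\it SUT J. Math.}, {\bf 50}, 483--511.

Koltchinskii, V., and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. {\it Int. Math. Res. Not.}, 12991--13008.

Kurita, E., and Seo, T. (2022). Multivariate normality test based on kurtosis with two-step monotone missing data. {\it J. Multivariate Anal.}, {\bf 188}, 104824.

Kurita, E., and Seo, T. (2023). A multivariate normality test based on kurtosis with three-step monotone missing data. Hiroshima Statistical Research Group, Technical Report 23-03.

Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. {\it Biometrika}, {\bf 57}, 519--530.

Mardia, K. V. (1974). Applications of some measures of multivariate skewness and kurtosis in testing normality and robustness studies. {\it Sankhy\=a} B, {\bf 36}, 115--128.

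Nakagawa, S., Hashiguchi, H., and Ono, Y. (2026). Geary-type expectation identities for Mardia's sample skewness and kurtosis. arXiv:2611.33832.

Privault, N., and Serafin, G. (2020). Berry--Esseen bounds for functionals of independent random variables. arXiv:2010.04387.

Shao, Q.-M., and Zhang, Z.-S. (2025). Berry--Esseen bounds for functionals of independent random variables. {\it Stochastic Process. Appl.}, {\bf 183}, 104574.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. {\it Theory Probab. Appl.}, {\bf 5}, 302--305.

Yamada, T., and Himeno, T. (2012). Test for assessing multivariate normality which is available for high-dimensional data. Hiroshima Statistical Research Group, Technical Report 12-17.

Yamada, T., Romer, M. M., and Richards, D. St. P. (2015). Kurtosis tests for multivariate normality with monotone incomplete data. {\it TEST}, {\bf 24}, 532--557. arXiv:1411.7060.
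}

\appendix

\section{Expansions of the leverages}\label{aA}

In the appendices we assume (D) and (M$_r$), with $4\le r\le8$. When one panel is under discussion we drop its index and write $n,m$ for $n_a,m_a$; the number of complete rows is always written $n_k$. The rows of the panel are the vectors $x_t\in\mathbb R^m$ consisting of $1$ and the first $m-1$ coordinates of $Z_t$. They satisfy $Ex_tx_t'=I$, and (M$_r$) gives
\begin{equation}\label{mom}
\|x_t'Bx_t-\tr B\|_r\ls\|B\|_F,\qquad \big\||Bx_t|\big\|_{2r}\ls\|B\|_F .
\end{equation}
The second bound, for rectangular $B$, follows from (M$_r$) and $\|B'B\|_F\le\|B\|_F^2$. It also controls the linear term that the constant coordinate adds to the first.

\subsection{The least eigenvalue}

The next lemma is related to results of Chafa\"{\i} and Tikhomirov (2018). The second half of its proof is the small-ball method of Koltchinskii and Mendelson (2015).

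\begin{lemma}\label{eig}
If $m\le(1-\epsilon/2)n$, then $\sum_{t\le n}x_tx_t'\succeq cnI$ with probability at least $1-Ce^{-cn}$.
\end{lemma}

\begin{proof}
We may take $n$ large. Let $n'=\lceil(1-\epsilon/4)n\rceil$, $n''=n-n'$, $A=\sum_{t\le n'}x_tx_t'$, and $R=(A+\alpha nI)^{-1}$, where the constant $\alpha>0$ is chosen below. Let $R_t$ be $R$ with row $t$ omitted, and put $Q_t=x_t'R_tx_t$. Then
\[
m\ge\tr(RA)=\sum_{t\le n'}\frac{Q_t}{1+Q_t},\qquad \tr R_t\ge\tr R,\qquad E|Q_t-\tr R_t|\ls\frac1{\alpha\sqrt n}.
\]
Since $m/n'\le1-\epsilon/4$, it follows that $E(1+\tr R)^{-1}\ge\epsilon/8$, and so $P(\tr R\le16/\epsilon)\ge\epsilon/16$. Put $B=\alpha nR$. By interlacing, replacing a row changes $\tr B$ by at most $1$. The bounded differences inequality now gives $\tr B\le17\alpha n/\epsilon$, except with exponentially small probability.

Condition on such an $A$, and let $\mathcal V$ be the set of unit vectors with $v'Av\le\alpha n$. On $\mathcal V$ we have $v'B^{-1}v\le2$. Put $\phi(u)=\min(|u|,1)$. By (\ref{mom}) and the Paley--Zygmund inequality, $E\phi(v'x_t)\ge c_0>0$. Symmetrization and contraction give
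\[
E\sup_{v\in\mathcal V}\Big|\sum_{t>n'}\{\phi(v'x_t)-E\phi(v'x_t)\}\Big|\le4(2n''\tr B)^{1/2}\le c_0n''/4
\]
if $\alpha$ is small. By bounded differences again, $\sum_{t>n'}|v'x_t|\ge c_0n''/2$ throughout $\mathcal V$, except with exponentially small probability. Then $\sum_{t>n'}(v'x_t)^2\ge c_0^2n''/4$ on $\mathcal V$, while $v'Av>\alpha n$ for all other unit vectors.
\end{proof}

\subsection{Deleting one or two rows}

Fix $i\ne j$ and let $\cG$ be generated by the other observations. Put $z=x_i$ and $y=x_j$, a vector being replaced by $0$ if the panel does not contain that row. Deletion of row $i$ alone is the case $y=0$, with $\cG$ enlarged accordingly.

Let $\cE\in\cG$ be the event that the sum of $x_tx_t'$ over the remaining rows is at least $cnI$. By (D) and Lemma \ref{eig}, $P(\cE^c)\le Ce^{-cn}$. On $\cE$, let $R$ be the inverse of that sum, and define
\begin{gather*}
Q=z'Rz,\qquad \bar z=\frac{R^{1/2}z}{\sqrt{1+Q}},\qquad \bar y=\frac{R^{1/2}y}{\sqrt{1+y'Ry}},\qquad \theta=\bar z'\bar y,\qquad \xi=n|\bar z|^2-m,\\
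u_t=R^{1/2}x_t,\qquad h_t=|u_t|^2,\qquad g_t^0=nh_t-m,\qquad \zeta_t=u_t'\bar z,\qquad \eta_t=u_t'\bar y,
\end{gather*}
where $t$ is a remaining row. The Woodbury formula gives $g_t=g_t^0-n\delta_t$ with $\delta_t=u_t'\Lambda u_t$, where $0\preceq\Lambda\preceq I$ has rank at most two, and
\begin{equation}\label{delta}
\delta_t=\zeta_t^2+\eta_t^2-2\theta\zeta_t\eta_t+\theta^2\delta_t,\qquad 0\le\delta_t\le2(x_t'Rz)^2+2(x_t'Ry)^2 .
\end{equation}
If the panel contains row $i$, its leverage is $1-\{(1+Q)(1-\theta^2)\}^{-1}$, so that
\begin{equation}\label{diag}
g_i=\xi-n\vartheta,\qquad \vartheta=\frac{\theta^2}{1+Q}+\theta^2\vartheta,\qquad 0\le\vartheta\le\theta^2 .
\end{equation}
The inequalities hold because $1-\theta^2\ge1-|\bar z|^2=1/(1+Q)$, and likewise for $y$. For a panel that contains no deleted row, we take $\cE$ to be the sure event, $g_t^0=g_t$, and $\zeta_t=\eta_t=\theta=\delta_t=0$.

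Write $\|\cdot\|_{\rho|\cG}$ for conditional norms. On $\cE$, for $\cG$-measurable $B$,
\begin{gather}
\Big\|\D_i\frac{z'Bz}{1+Q}\Big\|_{r|\cG}\ls\|B\|_F,\qquad \|\D_i(n\bar z'B\bar z)\|_{r|\cG}\ls\|B\|_F,\qquad \|n\bar z'B\bar z\|_{r|\cG}\ls\sqrt m\,\|B\|_F,\label{quad}\\
\big\||B\bar z|\big\|_{2r|\cG}\le\big\||BR^{1/2}z|\big\|_{2r|\cG}\ls\|B\|_F/\sqrt n,\qquad \|\theta\|_{2r|\cG}\ls\sqrt m/n .\label{lin}
\end{gather}
For the first bound, note that $z'Bz/(1+Q)$ differs from $\tr B/(1+\tr R)$ by at most $|z'Bz-\tr B|+|\tr B|\,|Q-\tr R|$, and that $|\tr B|\,\|R\|_F\ls(m/n)\|B\|_F$. The others follow from it and from (\ref{mom}). By duality, (\ref{quad}) implies
\begin{equation}\label{dual}
\|E_i\{f(Z_i)\,n\bar z\bar z'\}\|_F\ls1\qquad\text{if }Ef(Z)=0,\ Ef(Z)^2\le1 .
\end{equation}
Since $\sum_tu_tu_t'=I$ and $h_t\le\min(1,C|x_t|^2/n)$, we also have, for any real $\alpha_t$,
\begin{equation}\label{frame}
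\Big\|\sum_t\alpha_tu_tu_t'\Big\|_F^2\le\sum_t\alpha_t^2h_t,\qquad \Big|\sum_t\alpha_tu_t\Big|^2\le\sum_t\alpha_t^2,\qquad \|1_\cE h_t\|_r\ls\frac mn .
\end{equation}

\begin{lemma}\label{one}
Let $\gamma_t=|x_t|^2-m$. For a row $t$ of the panel and $i\ne t$,
\begin{gather}
|Eg_t|\ls e^{-cn},\qquad \|\D_ig_t\|_r\ls m/n,\qquad \|g_t\|_r\ls\sqrt m,\label{g1}\\
\|g_t-\gamma_t\|_4\ls\sqrt m\,(\sqrt{m/n}+\lambda),\qquad \|g_t-\gamma_t\|_2\ls m/\sqrt n,\qquad \|E(g_t|Z_t)-\gamma_t\|_2\ls m^{3/2}/n .\label{g2}
\end{gather}
Moreover, $\|1_\cE g_t^0\|_r\ls\sqrt m$, and $\|1_\cE\xi\|_r\ls\sqrt m$ if the panel contains row $i$.
\end{lemma}

\begin{proof}
Since $|g_t|\le n$, the events $\cE^c$ contribute exponentially small terms, which we omit. By exchangeability, $Eg_t$ is the expected rank of the panel minus $m$, which gives the first bound. Deleting row $i$ gives $g_t=g_t^0-n\zeta_t^2$, so the second follows from (\ref{lin}) and (\ref{frame}). Deleting row $t$ gives $\|\D_tg_t\|_r\ls\sqrt m$ by (\ref{quad}). Now (\ref{burk}) yields the third bound, and also
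\begin{equation}\label{g3}
\|g_t-E(g_t|Z_t)\|_r\ls m/\sqrt n .
\end{equation}
The last sentence of the lemma follows from (\ref{delta}), (\ref{diag}), and (\ref{lin}).

For (\ref{g2}), delete row $t$ and put $A=n^{-1}\sum_{s\ne t}x_sx_s'-I$. The Marcinkiewicz--Zygmund inequality gives $\|\,\|A\|_F\|_4\ls m/\sqrt n$, and $\|nR-I\|_F\ls\|A\|_F$ on $\cE$. Further,
\[
nR-I=-A+A(nR)A,\qquad EA=-I/n,\qquad 0\preceq E\{1_\cE A(nR)A\}\preceq CEA^2\preceq C(m/n)I,
\]
because $E(|x_t|^2x_tx_t')\preceq CmI$. Hence $\|E\{1_\cE(nR-I)\}\|_F\ls m^{3/2}/n$.

Put $U=nQ$, $U_0=n\tr R$, and $\psi(u)=u^2/(n+u)$, so that $g_t+m=U-\psi(U)$. With $V=x_t'(nR-I)x_t-\tr(nR-I)$ we have $U-U_0=\gamma_t+V$, and
\[
\D_tg_t-\gamma_t=V-\D_t\{\psi(U)-\psi(U_0)\}\quad\text{on }\cE .
\]
By the preceding paragraph and (\ref{mom}), $\|1_\cE V\|_4\ls m/\sqrt n$ and $\|E(1_\cE V|Z_t)\|_2\ls m^{3/2}/n$. As $0\le\psi'(u)\le\min(1,2u/n)$ and $U,U_0\ls m+|\gamma_t|$,
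\[
|\psi(U)-\psi(U_0)|\ls|\gamma_t+V|\min\{1,(m+|\gamma_t|)/n\}.
\]
On $\cE$, the right side is $\ls m^{3/2}/n$ in $L^2$ and $\ls m/\sqrt n+\lambda\sqrt m$ in $L^4$. Since $E(\D_tg_t|Z_t)=E(g_t|Z_t)-Eg_t$, these bounds and (\ref{g3}) prove (\ref{g2}).
\end{proof}

\section{Differences and linearization of $T$}\label{aB}

Put $w_i=N_l^{-1/2}$ for $i\in J_l$, and $w_*=N_*^{-1/2}$. Then $\sum_iw_i^2=k$, and $n_a^{-1/2}\le w_i\le w_*$ whenever panel $a$ contains row $i$. For $i\ne j$, define
\[
[W]_{ij}=\sup_{f,\tilde f}E\{f(Z_i)\tilde f(Z_j)W\,|\,\cG\},
\]
the supremum being over functions with mean zero and variance at most one. This is the operator norm of the kernel $\D_i\D_jW$ with the other rows fixed, and $[W]_{ij}\le\|W\|_{2|\cG}$. Let the seminorm $\|W\|_\star$ be the least $A$ such that, for all $i$ and all $j\ne i$,
\begin{equation}\label{star}
\|\D_iW\|_{r/2}\le Aw_i,\qquad \|\D_i\D_jW\|_{r/2}\le Aw_iw_j,\qquad \|[W]_{ij}\|_2\le Aw_iw_jw_* .
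\end{equation}

An \emph{elementary statistic} is $F=\sum_{t\in J}g_t^ag_t^b$, where $J$ is a group contained in the panels $a$ and $b$. Its \emph{scale} is $s_F=m|J|^{1/2}$, where now $m=\max(m_a,m_b)\le\min(n_a,n_b)$. We also allow $g_t^b$ to be the constant $\sqrt m$, with $m=m_a$. In that case $b$ is treated as a panel containing no deleted row, with $\xi^b=\gamma_t^b=\sqrt m$.

Put $s^2=N\sigma_0^2$ and $s_0^2=\sum_lc_l^2N_lp_l^2$. In (\ref{decomp}), $\sum_lc_lH_l$ is a combination $\sum\alpha_FF$ of elementary statistics with $\sum|\alpha_F|s_F\ls s_0$. The term $L_1$ is such a combination with $\sum|\alpha_F|s_F\ls\sum_j(p_jS_j)^{1/2}\ls s$, because $p_jS_j\le\sum_{i\le j}q_iS_i$. The sum $\sum_{t\le n_a}g_t^a$ depends only on the rows of panel $a$ and is $O(e^{-cn_a})$ in $L^r$, so $\|L_0\|_\star\ls se^{-cn_k}$.

\begin{proposition}\label{diff}
Every elementary statistic satisfies $\|F\|_\star\ls s_F$. Consequently $\|T\|_\star\ls s$ and $\|\sum_lc_lH_l\|_\star\ls s_0$.
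\end{proposition}

\begin{proof}
\emph{Exceptional events.} Suppose that panel $a$ contains row $i$. Since $|g_t^a|\le n_a$ and $|J|\le n_a$, (\ref{g1}) gives $\|1_{\cE_a^c}F\|_{r/2}\ls\sqrt m\,e^{-cn_a}$. This suffices for the first bound in (\ref{star}), and for the others if $a$ also contains $j$. If it does not, then $\D_jF=\sum_tg_t^a\D_jg_t^b$, and (\ref{g1}) gives $\|1_{\cE_a^c}\D_jF\|_{r/2}\ls\sqrt m\,w_je^{-cn_a}$, which again suffices. The other cases are symmetric. From now on we work on $\cE_a\cap\cE_b\in\cG$ and omit its indicator. Sums over $t$ run over the undeleted rows of $J$.

Put $M_a=\sum_tg_t^{0b}u_t^au_t^{a\prime}$ if $a$ contains a deleted row, and define $M_b$ symmetrically. By (\ref{frame}) and Lemma \ref{one}, whenever the quantities are defined,
\begin{equation}\label{M}
\big\|\,\|M_a\|_F\big\|_{r/2}\ls\frac{s_F}{\sqrt{n_a}},\qquad \Big\|\sum_th_t^ah_t^b\Big\|_{r/2}\ls\frac{s_F^2}{n_an_b}.
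\end{equation}

\emph{First differences.} Delete row $i$. Up to a $\cG$-measurable term,
\begin{equation}\label{first}
F=1_{\{i\in J\}}\xi^a\xi^b-n_a\bar z_a'M_a\bar z_a-n_b\bar z_b'M_b\bar z_b+n_an_b\sum_t(\zeta_t^a\zeta_t^b)^2 .
\end{equation}
For $i\in J$ the first term is $\ls m=s_Fw_i$ in $L^{r/2}$. After applying $\D_i$, the next two are $\ls s_Fw_i$ by (\ref{quad}) and (\ref{M}). By (\ref{lin}) and (\ref{M}), the last is
\begin{equation}\label{quartic}
\ls s_F^2/(n_an_b)\le s_Fw_i\,m/n_b ,
\end{equation}
and this bound persists if each $\zeta_t$ is replaced by $x_t'Rz$.

\emph{Second differences.} Delete rows $i$ and $j$. Terms that depend on only one of these rows are annihilated by $\D_i\D_j$. Call a term \emph{negligible} if it is $\ls s_Fw_iw_jw_*$ in $L^{r/2}$; such a term satisfies both remaining bounds. Note that $\theta_a=0$ unless panel $a$ contains both rows. For a function $\phi$ of $Z_i$ and $\cG$, (\ref{quad})--(\ref{dual}) give
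\begin{equation}\label{phi}
\|n\phi\theta^2\|_{r/2|\cG}\ls\frac mn\|\phi\|_{r|\cG},\qquad [n\phi\theta^2]_{ij}\ls\frac{\sqrt m}n\|\phi\|_{r|\cG}.
\end{equation}
For the second bound, $E_j\{\tilde f(Z_j)n\theta^2\}=\bar z'B\bar z$ with $\|B\|_F\ls1$, and we apply H\"older's inequality with exponents $2,4,4$. Up to the symmetries $a\leftrightarrow b$ and $i\leftrightarrow j$, there are three kinds of terms.

(1) \emph{The summand $g_i^ag_i^b$, if $i\in J$.} Here $s_Fw_i=m$. By (\ref{diag}), it equals
\[
\xi^a\xi^b-\frac{n_a\xi^b\theta_a^2}{1+Q_a}-\frac{n_b\xi^a\theta_b^2}{1+Q_b}+O\big(n_a|\xi^b|\theta_a^4+n_b|\xi^a|\theta_b^4+n_an_b\theta_a^2\theta_b^2\big).
\]
By (\ref{phi}), the second term is $\ls m/\sqrt{n_a}$ in $L^{r/2}$, and its $[\,\cdot\,]_{ij}$ is $\ls m/n_a$ in $L^2$, as required. The third term is symmetric. By (\ref{lin}), each remainder is $\ls m/n$ for a panel containing both rows, and so is negligible.

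(2) \emph{The sum $n_a\sum_tg_t^{0b}\delta_t^a$.} We may assume that $a$ contains both rows, and we drop its index. The sum is $n\Sigma$, where $\Sigma=\tr(M\Lambda)$ satisfies $|\Sigma|\le2\|M\|_F$. Using (\ref{delta}) twice and discarding terms in one row, we are left with
\[
-2n\theta\,\bar z'M\bar y+n\theta^2(\bar z'M\bar z+\bar y'M\bar y)+n(\theta^4\Sigma-2\theta^3\bar z'M\bar y).
\]
By (\ref{M}), it is enough to show that each piece has conditional $L^{r/2}$ norm $\ls\|M\|_F/\sqrt n$ and has $[\,\cdot\,]_{ij}\ls\|M\|_F/n$. For the first piece, the norm bound follows by applying (\ref{lin}) to $y$ and then to $z$. Its integral against $f\tilde f$ is $-2n^{-1}\tr(BM\tilde B)$, where $\|B\|_F,\|\tilde B\|_F\ls1$ by (\ref{dual}). For the second piece, use (\ref{phi}) with $\|\bar z'M\bar z\|_{r|\cG}\ls\sqrt m\|M\|_F/n$. The third has norm $\ls\|M\|_F/n$, by (\ref{lin}) applied to $y$ and $|\bar z|\le1$.

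(3) \emph{The sum $n_an_b\sum_t\delta_t^a\delta_t^b$.} Expand by (\ref{delta}) and sort the terms by the number of explicit factors $\theta$.

With no such factor, the term involving both rows is $W=n_an_b\sum_t(\zeta_t^a\eta_t^b)^2$. Apply (\ref{quad}) to $y$, then (\ref{frame}), and then Minkowski's inequality in $L^{r/4}$:
\[
\|\D_jW\|_{r/2}^2\ls\Big\|\sum_tn_a^2(\zeta_t^a)^4h_t^b\Big\|_{r/4}\ls\sum_t\|h_t^ah_t^b\|_{r/4}\ls\frac{s_F^2}{n_an_b}\le s_F^2w_i^2w_j^2 .
\]
Next, in either panel and for $\|B\|_F\le1$,
\[
\sum_t(u_t'Bu_t)^2\le\frac{2m}n+\frac4{n^2}\sum_t(g_t^0)^2 .
\]
Indeed, rows with $h_t\le2m/n$ contribute at most $(2m/n)\sum_t|Bu_t|^2$, and for the others $|u_t'Bu_t|\le h_t\le2g_t^0/n$. The right side is $\ls m/n$ in $L^2$. By (\ref{dual}) and the Cauchy--Schwarz inequality, $\|[W]_{ij}\|_2\ls m/\sqrt{n_an_b}\le s_Fw_iw_jw_*$.

With one factor, the term is $n_an_b\theta_a\bar y_a'\sum_t\zeta_t^a(\zeta_t^b)^2u_t^a$. Applying (\ref{lin}) to $y$ and then (\ref{frame}), we bound its squared $L^{r/2}$ norm by a constant times
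\[
n_b^2\sum_t\big\|(\zeta_t^a)^2(\zeta_t^b)^4\big\|_{r/4}\ls\frac1{n_a}\sum_t\|h_t^ah_t^b\|_{r/4}\ls\frac{s_F^2}{n_a^2n_b}.
\]
Hence it is negligible.

With two or more factors, (\ref{delta}) bounds the $t$th summand by a bounded number of products $n_an_b\theta^2X_a^2X_b^2$, where $\theta$ comes from one of the panels and each $X$ is $x_t'Rz$ or $x_t'Ry$ in the indicated panel. One of the two rows occurs in at most one of $X_a,X_b$. Integrate over that row first, using (\ref{lin}) and $|\bar z|,|\bar y|\le1$, and then over the other. The conditional $L^{r/2}$ norm is $\ls w_iw_jh_t^ah_t^b$. By (\ref{M}) the sum over $t$ is $\ls w_iw_jm$, which is negligible.
\end{proof}

Define the linearization of an elementary statistic by
\[
\widetilde F=\sum_{t\in J}\gamma_t^a\gamma_t^b-\sum_{i\le n_a}x_i^{a\prime}B_ax_i^a-\sum_{i\le n_b}x_i^{b\prime}B_bx_i^b,\qquad B_a=\frac{|J|}{n_a}E(\gamma_1^bx_1^ax_1^{a\prime}),
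\]
with $B_b$ defined symmetrically. The last sum is omitted if $g^b$ is constant. By (\ref{mom}), $\|B_a\|\ls|J|\sqrt m/n_a$, and hence $\|B_a\|_F\ls s_F/\sqrt{n_a}$.

\begin{proposition}\label{linear}
With $\varepsilon_0=\sqrt{d/n_k}+\lambda$, we have $\Var(F-\widetilde F)\ls\varepsilon_0^2s_F^2$.
\end{proposition}

\begin{proof}
By (\ref{burk}), it suffices to show that $\|\D_i(F-\widetilde F)\|_2\ls\varepsilon_0s_Fw_i$. The exceptional events are independent of $Z_i$ and are handled as before, so we use (\ref{first}). Its last term is covered by (\ref{quartic}). For $i\in J$, (\ref{g2}) gives $\|\xi^a\xi^b-\gamma_i^a\gamma_i^b\|_2\ls\varepsilon_0m$.

For the second term, write $n\bar z'M\bar z=z'Bz/(1+Q)$, where $B=(nR)(n^{-1}\sum_tg_t^{0b}x_tx_t')(nR)$. We pass from $B$ to $B_a$ in three steps, measuring errors by the $L^2$ norm of the Frobenius norm.
\begin{itemize}
\item Replacing $g_t^{0b}$ by $\gamma_t^b$ costs $\ls\{\sum_tE(g_t^{0b}-\gamma_t^b)^2h_t\}^{1/2}\ls\varepsilon_0s_F/\sqrt n$, by (\ref{frame}) and (\ref{g2}).
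\item Replacing the sum of independent matrices $n^{-1}\sum_t\gamma_t^bx_tx_t'$ by $B_a$ costs $\ls|J|^{1/2}m^{3/2}/n$.
\item Replacing $nR$ by $I$ costs $\ls(m/\sqrt n)\|B_a\|$.
\end{itemize}
Each cost is $\ls\varepsilon_0s_Fw_i$, and (\ref{quad}) transfers this bound to the quadratic forms. Finally, $z'B_az\,Q/(1+Q)$ differs from a $\cG$-measurable quantity by at most $|z'B_az-\tr B_a|Q+|\tr B_a||Q-\tr R|$, which is $\ls(m/n)\|B_a\|_F$ in $L^2$. The third term of (\ref{first}) is symmetric.
\end{proof}

\section{The distribution of $b_{2,d}$}\label{aC}

\subsection{The proof of Theorem \ref{main}(i)}

The following lemma belongs to the resampling form of Stein's method introduced by Chatterjee (2008); martingale differences are used as in Dung (2018). The monotonicity argument comes from Shao and Zhang (2025); see also Privault and Serafin (2020). The use of an operator norm is modeled on the Gaussian inequality of Chatterjee (2009).

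\begin{lemma}\label{stein}
If $\rho=r/2\in(2,4]$, then $d_K(W)\ls w_*^{\rho/2-1}\|W\|_\star^2/\Var W$.
\end{lemma}

\begin{proof}
Let $EW=0$ and $\Var W=1$. Put $U_i=\D_iW$ and $V_i=E(U_i|Z_1,\dots,Z_i)$, so that $W=\sum_iV_i$. By Jensen's inequality, $V_i$ and $\D_jV_i$ inherit the bounds (\ref{star}) on $U_i$ and $\D_jU_i$, including the bound on $[\,\cdot\,]_{ij}$. Let $W_i^*$ and $V_i^*$ result from replacing $Z_i$ by an independent copy, and put $\alpha_i=W-W_i^*$, $\beta_i=V_i-V_i^*$.

Let $f$ be the bounded solution of $f'(u)-uf(u)=1_{\{u\le x\}}-\Phi(x)$. Then $|f'|\le1$, and $uf(u)$ is increasing and bounded by $1$ in absolute value (Chen, Goldstein, and Shao, 2011, Lemma 2.3). The increasing function $\psi(u)=uf(u)+1_{\{u>x\}}$ dominates the increments of $f'$, so
\[
|f(W)-f(W_i^*)-\alpha_if'(W)|\le\alpha_i\{\psi(W)-\psi(W_i^*)\}.
\]
By exchangeability, $EWf(W)=\frac12\sum_iE\beta_i\{f(W)-f(W_i^*)\}$ and $E|\beta_i|\alpha_i\psi(W_i^*)=-E|\beta_i|\alpha_i\psi(W)$. Let $\bar E$ denote expectation given the original sample, and put $\Gamma_i=E_i(U_iV_i)$. Then $E_i\bar E(\alpha_i\beta_i)=2\Gamma_i$, $E_i\bar E(\alpha_i|\beta_i|)=0$, and $\sum_iE\Gamma_i=1$. Therefore
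\begin{equation}\label{three}
d_K(W)\le\sum_i\|\Gamma_i-E\Gamma_i\|_1+\frac12\Big\|\sum_i\D_i\bar E(\alpha_i\beta_i)\Big\|_1+2\Big\|\sum_i\D_i\bar E(\alpha_i|\beta_i|)\Big\|_1 .
\end{equation}
The right side is homogeneous of degree two in $W$, so we bound it under the normalization $\|W\|_\star=1$.

In the last two terms, clip $\alpha_i$ and $\beta_i$ to $[-1,1]$. This costs $\ls\sum_iw_i^\rho\ls w_*^{\rho-2}$. Let $\Theta_i$ be either of the resulting conditional expectations; then $E\Theta_i^2\ls w_i^\rho$. Resampling $Z_j$, $j\ne i$, changes $\alpha_i$ and $\beta_i$ by $O(w_iw_j)$ in $L^\rho$. Since $\min(1,|u|)^2\le|u|^{\rho-2}$, H\"older's inequality gives $\|\D_j\Theta_i\|_2^2\ls w_i^{\rho-2}w_i^2w_j^2$. The $\D_i$ are commuting orthogonal projections, so
\[
E\Big(\sum_i\D_i\Theta_i\Big)^2=\sum_{i,j}E(\D_i\D_j\Theta_i)(\D_i\D_j\Theta_j)\le\sum_{i,j}\|\D_j\Theta_i\|_2^2\ls w_*^{\rho-2}.
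\]

For the first term of (\ref{three}), put $\Psi(X)=(1+E_iX^2)^{1/2}$ and $X_\pm=(U_i\pm V_i)/w_i$. Then $4\Gamma_i=w_i^2\{\Psi(X_+)^2-\Psi(X_-)^2\}$. As a function on the Hilbert space $L^2(Z_i)$, $\Psi$ has gradient and Hessian bounded by $1$. Since $1<\rho/2\le2$, for $X=X_\pm$ and $j\ne i$,
\[
|\Psi(X)-\Psi(E_jX)|\le|E_i(e\,\D_jX)|+2\{E_i(\D_jX)^2\}^{\rho/4},
\]
where $e=E_jX/\Psi(E_jX)$ does not depend on $Z_j$ and $E_ie^2\le1$. The first term on the right has $L^2$ norm at most $\|[X]_{ij}\|_2\le2w_jw_*$. Hence (\ref{burk}) gives
\[
\Var\Psi(X)\ls\sum_j(w_j^2w_*^2+w_j^\rho)\ls w_*^{\rho-2}.
\]
As $\|\Psi(X)\|_2\ls1$, we obtain $\|\Gamma_i-E\Gamma_i\|_1\ls w_i^2w_*^{\rho/2-1}$. Summing over $i$ completes the proof.
\end{proof}

Proposition \ref{diff} and (\ref{burk}) give $\Var T\ls s^2$. Lemma \ref{stein} with $W=T$ gives the rest of part (i). \qed

\subsection{The proof of Theorem \ref{main}(ii)}

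If the claim fails, there is a sequence of models with $N_*\to\infty$ and $\Var T/s^2\to0$. We may assume that each $p_l$ is constant or tends to infinity. Fix $l$ and $i\in J_l$, delete row $i$, and work on the intersection of the events $\cE_a$, whose probability tends to one.

\emph{Approximation by a polynomial.} In each panel containing row $i$, put $\chi=1/(1+\tr R)$ and $\bar Q=Q-\tr R$, so that
\[
\frac1{1+Q}=\chi-\chi^2\bar Q+\frac{\chi^2\bar Q^2}{1+Q},\qquad \|\bar Q\|_{r|\cG}\ls\frac{\sqrt m}n .
\]
We make three replacements in (\ref{first}).
\begin{itemize}
\item Replace $\xi$ by $\pi_a=n\chi\tr R-m+n\chi^2\bar Q$. The error is at most $n\min(\bar Q^2,|\bar Q|)\le n|\bar Q|^{r/4}$, which is $o(\sqrt m)$ in $L^4$.
\item In the two middle terms, replace $z'Bz/(1+Q)$ by $\chi z'Bz-\chi^2\bar Q\tr B$. The error is at most $|z'Bz-\tr B||\bar Q|+|\tr B|\bar Q^2$, which is $\ls\|B\|_F/\sqrt n$ in conditional $L^2$.
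\item In the last term, replace $1/(1+Q)$ by $\chi$ in both panels. The change in the multiplier is bounded and tends to zero in probability. Since $r/2>2$, (\ref{quartic}) shows that the error is $o(s_Fw_i)$ in $L^2$.
\end{itemize}
Collecting the terms of $T=\sum_jc_j\sum_{t\in J_j}(p_j+G_t)^2$, we find that, in $L^2$,
\[
G_i=\pi+o(\sqrt{p_l}),\qquad \D_iT=\D_i\Pi+o(sw_i),\qquad \Pi=c_l\pi^2+\sum_jc_j\sum_{t\in J_j\setminus\{i\}}\pi_{(t)}^2+\pi_{(0)} .
\]
Here $\pi=\sum_ae_a\pi_a$, and $\pi_{(t)}=\sum_ae_an_a\chi_a(x_t^{a\prime}R_az_a)^2$, the latter sum being over the panels containing $i$ and $t$. Given $\cG$, these and $\pi_{(0)}$ are polynomials of degree at most two in $Z_i^{(l)}$.

\emph{Lower bounds for the first differences.} Let $A$ be the matrix of the quadratic part of $\pi$. A panel contributes $e_an\chi^2(\tr R-R_{11})$ to $\tr A$, where $R_{11}$ belongs to the constant coordinate. We claim that
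\[
n\chi^2(\tr R-R_{11})=p_a(1-p_a/n_a)+o_P(p_l).
\]
If $p_l$ is constant, this holds because $nR\to I$ in probability. If $p_l\to\infty$, it holds because $nR_{11}\ls1$ and because $\|\xi\|_r\ls\sqrt m$ forces $n(1-\chi)=n\chi\tr R=m+O_P(\sqrt m)$. Consequently
\[
\tr A=p_l-\sum_{j\le l}\frac{p_j^2-p_{j-1}^2}{n_j}+o_P(p_l)\ge\epsilon p_l+o_P(p_l).
\]
Let $\Delta$ be the Laplacian in $\mathbb R^{p_l}$. Then $\Delta^2\pi^2=8(\tr A)^2+16\tr A^2$, and likewise $\Delta^2\pi_{(t)}^2\ge0$. By the Cauchy--Schwarz inequality,
\[
\|\nabla^4\Pi\|_F\ge\Delta^2\Pi/p_l\ge8c_l(\tr A)^2/p_l,\qquad \|\nabla^2\pi\|_F\ge2|\tr A|/\sqrt{p_l}.
\]
Also $\sqrt{v_l}=\|G_i\|_2+o(1)\ge\|\D_iG_i\|_2+o(1)$, since each panel has full rank except with exponentially small probability. Condition (V) now gives, eventually,
\begin{equation}\label{lower}
\sum_i\|\D_iT\|_2^2\ge cs_0^2-o(s^2),\qquad v_l\ge cp_l .
\end{equation}

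\emph{Conclusion.} Let $\tau_j$ be the variance of the part of order $j$ in the Hoeffding decomposition of $T$. Then $\sum_jj\tau_j=\sum_i\|\D_iT\|_2^2$, and $\sum_jj^2\tau_j=\sum_{i,j}\|\D_i\D_jT\|_2^2\ls s^2$ by Proposition \ref{diff}. Hence
\[
\Big(\sum_i\|\D_iT\|_2^2\Big)^2\ls s^2\Var T=o(s^4),
\]
and (\ref{lower}) forces $s_0=o(s)$. By (\ref{decomp}) and Proposition \ref{diff}, it follows that $\Var L_1=o(s^2)$. On the other hand, $v_l\ls p_l$, so Lemma \ref{L1} and summation by parts, with $S_{k+1}=0$, give
\[
\Var L_1=\sum_l(S_l-S_{l+1})v_l+o(s^2)\ge c\sum_lq_lS_l+o(s^2).
\]
Since $s_0=o(s)$, we have $\sum_lq_lS_l\sim s^2/8$, a contradiction. \qed

\subsection{The proof of Theorem \ref{classical}}

Replace each elementary statistic in $2L_1+\sum_lc_lH_l$ by its linearization, and call the result $\widetilde T$. The linearization of $\sum_{t\le n_a}g_t^a$ vanishes, so $\widetilde T$ is also the linearization of $\sum_lc_l\sum_{t\in J_l}(2p_lG_t+G_t^2)$. For $t\in J_l$ we have $\sum_{a:\,n_a\ge t}e_a\gamma_t^a=|Z_t^{(l)}|^2-p_l$. Therefore, up to a constant,
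\[
\widetilde T=\sum_l\sum_{i\in J_l}\ell_l(Z_i),\qquad\text{and so}\qquad\Var\widetilde T=N\sigma^2 .
\]
Proposition \ref{linear} and the bound on $L_0$ give $\Var(T-\widetilde T)\ls\varepsilon_0^2s^2$. This proves the first inequality.

For the mean, let $t\in J_l$ and $\gamma=|Z_t^{(l)}|^2-p_l$. By Lemma \ref{one},
\[
ED_t^2-E|Z^{(l)}|^4=2p_lEG_t+2E[\gamma\{E(G_t|Z_t)-\gamma\}]+E(G_t-\gamma)^2=O(p_l^2/n_l).
\]
Thus $|ET-N\nu|\ls\sum_lc_lN_lp_l^2/n_l\ls s_0d/\sqrt{n_k}$, which is the second inequality.

Uniform integrability gives $\lambda\to0$. For $i\in J_l$, the function $\ell_l$ is, up to a constant, $c_lp_lY_l^2$ plus a quadratic form in $x$ with Frobenius norm $\ls sw_i$; also $c_lp_l\le sw_i$. Hence the variables $(\ell_l-E\ell_l)^2/(sw_i)^2$ are uniformly integrable. As $w_*\to0$ and $\liminf\sigma/\sigma_0>0$, the sum $\widetilde T$ satisfies Lindeberg's condition. The limit statements follow. \qed

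\subsection{The proof of Corollary \ref{null}}

By Remark \ref{examples}, the normal law satisfies (M$_8$) and (V), so Theorem \ref{main} gives the bound on $d_K$. All panels have full rank almost surely. Thus $L_0=0$, $EG_t=0$, and $EG_t^2=v_l$ for $t\in J_l$.

\emph{The mean.} We claim that, for $n\le n'$ and $p'\le p$,
\begin{equation}\label{cov}
Eg_1^{(n,p)}g_1^{(n',p')}=\frac{n'(n-1)}{n(n'-1)}\cdot\frac{2p'(n-1-p)}{n+1}.
\end{equation}
We may assume that $p'\ge1$ and $p<n-1$, since otherwise both sides vanish. Given the first $p'$ columns, $I-P(n,p)$ is a uniformly distributed subprojection of $I-P(n,p')$. So the conditional mean of $g_1^{(n,p)}$ is $g_1^{(n,p')}(n-1-p)/(n-1-p')$, and it suffices to treat $p=p'$.

In those coordinates, let $A$ and $A_*$ be the centered sums of squares and products of the first $n$ and $n'$ rows. Write the first row as $\bar Z+A^{1/2}u$, where $\bar Z$ is the mean of the first $n$ rows. Then $u$ is spherically distributed and independent of $\bar Z$, $A$, and the later rows, and $g_1^{(n,p)}=n|u|^2-p$. Since $E\tr(AA_*^{-1})=p(n-1)/(n'-1)$, the conditional mean of $g_1^{(n',p)}$ given $|u|$ is $n'(n-1)|u|^2/(n'-1)$ plus a constant. Finally, $n|u|^2/(n-1)$ has the beta distribution with parameters $p/2$ and $(n-1-p)/2$, so $\Var g_1^{(n,p)}=2p(n-1-p)/(n+1)$. This proves (\ref{cov}). In the notation of Lemma \ref{L1}, it gives
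\[
\sigma_{ll}=\frac{2q_l(n_l-1-q_l)}{n_l+1},\qquad \sigma_{jl}=-\frac{n_j(n_l-1)}{n_l(n_j-1)}\cdot\frac{2q_jq_l}{n_l+1}\quad(j<l),
\]
and (\ref{vl}) follows.

\emph{The variance.} By Theorem \ref{main}(ii), it suffices to show that $\Var T=N\widetilde\sigma^2+o(s^2)$. We may again assume that each $p_l$ is constant or tends to infinity. Mix the rows of each group by an independent Haar orthogonal matrix fixing $\one$. This preserves the law of the sample and leaves $\widehat\mu$, $\widehat\Sigma$, and $L_1$ unchanged. Write $\bar E$ and $\overline{\Var}$ for moments given the unrotated sample; the $H_l$ are then conditionally independent. By (\ref{decomp}) and Lemma \ref{L1}, it is enough to prove, with $p=p_l$ and $f=N_l-1$, that
\begin{equation}\label{goal}
\Var\bar EH_l=o(fp^2),\qquad E\,\overline{\Var}\,H_l=2N_l(1+2/p)v_l^2+o(fp^2).
\end{equation}

Let $\cK$ be the $N_l\times N_l$ matrix (\ref{Kst}) of the unrotated sample, and let $\bar G=N_l^{-1}\sum_{t\in J_l}G_t$. After rotation,
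\[
G_t=\bar G+\varphi(u_t),\qquad \varphi(u)=u'Mu+y'u .
\]
Here the $u_t$ are the vertices of a uniformly rotated regular simplex on the unit sphere of $\one^\perp\cong\mathbb R^f$. The matrix $M$ is $f/N_l$ times the traceless part of the compression of $\cK$ to $\one^\perp$, and $y$ is $2f^{1/2}N_l^{-3/2}$ times the projection of $\cK\one$ on $\one^\perp$. Since $\sum_t\varphi(u_t)=0$,
\begin{equation}\label{cm}
\bar EH_l=N_l(\bar G^2-4\bar G+\beta),\qquad \beta=\bar E\varphi(u_t)^2=\frac{2\tr M^2}{f(f+2)}+\frac{|y|^2}f .
\end{equation}

Let $\varphi_j$ be the component of $\varphi^2$ in the spherical harmonics of degree $j$. By the Funk--Hecke formula,
\[
\overline{\Var}\,H_l=N_l\sum_{j=1}^4\|\varphi_j\|_2^2\{1+fC_j(-1/f)\},
\]
where $C_j$ is the Gegenbauer polynomial for this sphere with $C_j(1)=1$. The factor in braces is $0$ for $j=1,2$ and $1+O(1/f)$ for $j=3,4$. The component $\varphi_3$ comes from $2(u'Mu)(y'u)$, so $\|\varphi_3\|_2^2\ls\beta|y|^2/f$. Subtracting from $(u'Mu)^2$ its components of degrees $0$ and $2$ gives, with $\mu_j=\tr M^j$,
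\[
\|\varphi_4\|_2^2=\frac{12\mu_2^2+48\mu_4}{f(f+2)(f+4)(f+6)}-\frac{4\mu_2^2}{f^2(f+2)^2}-\frac{32(\mu_4-\mu_2^2/f)}{f(f+2)(f+4)^2}.
\]
Therefore
\begin{equation}\label{cv}
\overline{\Var}\,H_l=N_l(2\beta^2+16\mu_4/f^4)+O(\beta^2+\beta|y|^2).
\end{equation}
Proposition \ref{diff} and (\ref{burk}) give $\|\bar G\|_4\ls\sqrt{p/f}$. Since $\beta+\bar G^2=\bar EG_t^2$, we have $\|\beta\|_4\ls p$ and $E\beta=v_l+O(p/f)$. We show below that
\begin{equation}\label{claims}
\Var(\beta-4\bar G)=o(p^2/f),\qquad E\mu_4/f^4=p+o(p^2),\qquad E|y|^2=o(fp).
\end{equation}
As $|y|^2\le f\beta$, the last relation implies $E\beta|y|^2=o(fp^2)$. By (\ref{vl}), $16p-4v_l^2/p=O(p^2/n_l)$. Hence (\ref{cm})--(\ref{claims}) yield (\ref{goal}).

To prove (\ref{claims}), let $R_a$ now be the inverse Gram matrix of the whole panel $a$. Every fixed moment of $n_a\|R_a\|$ is bounded for large $n_k$. Indeed, $n\|R\|\le2+(1+2|\bar Z|^2)n\|A^{-1}\|$, where $\bar Z$ and the Wishart matrix $A$ belong to the panel. Under (D), $P(n\|A^{-1}\|>Ct^2)\le t^{-\epsilon n}$ for $t\ge1$ (Halko, Martinsson, and Tropp, 2011, Proposition 10.4).

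Suppose first that $p$ is constant. Then $\widehat\mu^{(l)}$ and $(\widehat\Sigma^{(l)})^{-1}-I$ are $O(f^{-1/2})$ in every $L^\rho$, and so are the errors of the sample mean and covariance matrix of the group. The compression of $\cK$ therefore has $p$ nonzero eigenvalues $N_l(1+\varepsilon_j)$, with $\varepsilon_j=O(f^{-1/2})$. In the same sense,
\[
|y|=O(1),\quad \bar G=\sum_j\varepsilon_j+O(1/f),\quad \beta=2p+4\sum_j\varepsilon_j+O(1/f),\quad \mu_4/f^4=p+O(f^{-1/2}),
\]
and (\ref{claims}) follows.

Suppose next that $p\to\infty$. For a design matrix $X$ with $R=(X'X)^{-1}$, the differential of $P=XRX'$ is $(I-P)\,dX\,RX'$ plus its transpose. So the derivative of $\cK$ with respect to the data, in Frobenius norms, is bounded by $\Lambda_0=2\|X_J\|\sum_an_a\|R_a\|$, where $X_J$ is the $N_l\times(p+1)$ design matrix of the group. We have $\|\Lambda_0\|_4^2\ls f+p$. Since $\cK$ is a bounded rational function of the data, the Gaussian Poincar\'e inequality applies. From $|\nabla\beta|\ls\Lambda_0\sqrt\beta/f$ we obtain
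\[
\Var\beta\ls p(f+p)/f^2=o(p^2/f),
\]
and $\Var\bar G\ls p/f=o(p^2/f)$ as well. By rotation invariance, $Ey=0$ and $EM^2$ is a multiple of $I_f$. The entries satisfy $|\nabla y_s|\ls\Lambda_0/\sqrt f$ and $|\nabla(M^2)_{st}|\le\Lambda_0(|M_{\cdot s}|+|M_{\cdot t}|)$. Applying the Poincar\'e inequality to each entry gives
\[
E|y|^2\ls f+p=o(fp),\qquad E\mu_4\le\frac{(E\mu_2)^2}f+4fE(\Lambda_0^2\mu_2)\ls f^3p(f+p)=o(f^4p^2).
\]
As $p=o(p^2)$, this proves (\ref{claims}) and the corollary. \qed

\end{document}
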